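\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\W}{{\bm W}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Coarse Gradient Method\\
in Learning Quantized Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with quantized activations are commonly trained by the coarse gradient
method, in which a straight-through estimator (STE) stands in for the derivative
of the activation. Long, Yin and Xin showed that, for a two-layer classifier and
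data on orthogonal subspaces, the non-degenerate accumulation points of a bounded
run classify perfectly. We give a short and self-contained proof of their theorem.
It rests on one expansion of a squared norm and one explicit test point, and needs
neither estimates on the data density nor continuity of the coarse gradient. We
also show by examples that two conditions used tacitly in the original proof
cannot be dropped.
\end{abstract}

\section{Introduction}
Rounding the activations of a neural network to a few bits makes it cheaper to
run, but harder to train. The loss on each sample becomes a step function of the
weights, so back-propagation returns zero. The usual remedy is to differentiate a
surrogate activation in the backward pass \cite{bengio}. The resulting search
direction is known as the coarse gradient. Since it is not the gradient of the
loss, a convergence proof has two tasks: to show that this direction dies out,
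and to show that the network then classifies correctly.

\subsection{Related Works}
Yin et al.\ \cite{yin} analyzed coarse gradients for regression with binary
activations and Gaussian inputs. The subject of the present paper is the main
theorem of Long, Yin and Xin \cite[Theorem 3.1]{lyx}, which treats multi-class
classification, any bit-width and a whole family of monotone surrogates. The same
authors studied unquantized ReLU networks on such data in \cite{lyx-relu}. Later
analyses of the STE concern sample complexity with binary weights \cite{jeong},
generalization of the identity STE \cite{ying}, and wide rounded networks on
finite data sets \cite{eamaz}. Their models are different, and we know of no other
proof of the theorem of \cite{lyx}.

The proof in \cite{lyx} uses seven lemmas and two propositions. It compares both
the coarse gradient and the growth of a neuron's norm with the probability of an
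error region, by slicing the density along hyperplanes. It then passes to an
accumulation point through continuity of the coarse gradient, with an auxiliary
sequence for the neurons that tend to zero. Finally, it identifies the critical
points by examining the Hausdorff measure of the boundary of a union of
half-spaces.

We keep two observations from \cite{lyx}: on the subspace of a class, the neurons
voting for that class never shrink (see also \cite{lyx-relu}), and one neuron at
its lowest positive level cannot produce a unit margin. Expanding the squared norm
of an iterate goes back to the perceptron convergence proof \cite{novikoff}, where
the cross term has the opposite sign. We also use the familiar fact that a longest
vector in a finite set is an exposed point of its convex hull.

\subsection{Main Contributions}
Each of the three stages of the original proof is replaced by a more elementary
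one.
\begin{itemize}
\item We follow the \emph{squared} norm of a neuron. Its increment already
contains the squared coarse gradient, so no estimate on the density is needed.
\item The cross term of the same increment controls the margin at almost every
\emph{single input}. We therefore never evaluate the coarse gradient at the limit,
and neurons tending to zero are handled by the sign of the activation.
\item A formula for one test point replaces the study of polyhedral boundaries.
\end{itemize}
The only tool from integration theory is the exchange of an expectation with a
series of non-negative terms.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm of $\w$ is
$|\w|$, and the \emph{direction} of $\w\neq\bm0$ is $\w/|\w|$. For a matrix
$\W=[\w_1,\dots,\w_k]$ we put $|\W|=\sum_j|\w_j|$.

\section{Problem Setup}
The model and the numbered assumptions are those of \cite{lyx}.

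\subsection{Data Assumptions}
The distribution $\mathcal D$ of the labeled input $\{\x,y\}$ is the uniform
mixture of $n\ge2$ distributions $\mathcal D_i$, where $y=i$ under $\mathcal D_i$.
Expectation under $\mathcal D_i$ is denoted by $\E_i$. We assume:
\begin{enumerate}
\item[(1)] Under $\mathcal D_i$, the input lies in a subspace
$\V_i\subseteq\mathbb R^d$ of dimension $d_i$. These subspaces are mutually
orthogonal.
\item[(2)] For some $0<m<M<\infty$, the input lies almost surely in the shell
$S_i=\{\x\in\V_i: m<|\x|<M\}$.
\item[(3)] The input has a bounded density on $\V_i$, which is positive on $S_i$.
\end{enumerate}

\subsection{Network Architecture}
For a bit-width $b\ge1$, the quantized ReLU is
$\sigma(h)=\min\{\lceil h_+\rceil,\,2^b-1\}$. Given weights
$\W=[\w_1,\dots,\w_k]\in\mathbb R^{d\times k}$ and an input $\x$, the
pre-activations, outputs and margins are
\[
h_j=\ip{\w_j}{\x},\qquad o_i=\sum_{j=1}^k v_{i,j}\,\sigma(h_j),\qquad
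f_i=o_i-\max_{r\neq i}o_r .
\]
The predicted label is $\hat y(\W,\x)=\operatorname{argmax}_r o_r$. Ties in an
argmax are broken by any fixed rule depending on the outputs. The hinge loss of
class $i$ is $l_i(\W)=\E_i[(1-f_i)_+]$, and $l=\frac1n\sum_i l_i$.

\begin{assumption}\label{v}
The second layer is fixed, and all $v_{i,j}<1$. For each $i$, the set
$J_i=\{j: v_{i,j}>0\}$ is non-empty, and $v_{r,j}=0$ whenever $j\in J_i$ and
$r\neq i$.
\end{assumption}

We write $\w_{j,i}$ for the orthogonal projection of $\w_j$ onto $\V_i$. Thus
$h_j=\ip{\w_{j,i}}{\x}$ for $\x\in\V_i$.

\subsection{Coarse Gradient Methods}
\begin{assumption}\label{g}
The surrogate $g$ vanishes on $(-\infty,0]$, and
$0<\delta\le g'\le\tilde\delta<\infty$ on $(0,\infty)$.
\end{assumption}

As in \cite{lyx}, we take $g'(0)=0$. With
$\xi=\operatorname{argmax}_{r\ne i}o_r$, the coarse gradient of $l_i$ is
\begin{equation}\label{cgrad}
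\tilde\nabla_{\w_j}l_i(\W)
=-\E_i\bigl[(v_{i,j}-v_{\xi,j})\,\one_{\{f_i<1\}}\,g'(h_j)\,\x\bigr]\in\V_i ,
\end{equation}
and the iteration with learning rate $\eta>0$ is
\begin{equation}\label{cgd}
\w_j^{t+1}=\w_j^t-\frac{\eta}{n}\sum_{i=1}^n\tilde\nabla_{\w_j}l_i(\W^t),
\qquad j\in[k].
\end{equation}
A superscript $t$ on $h_j$, $o_i$ or $f_i$ means that the weights are $\W^t$.

\section{Main Result and Outline of Proof}
The classification statement of \cite{lyx} relies on two conditions that are used
in its proof but not listed among its hypotheses:
\begin{enumerate}
\item[(C1)] All $v_{i,j}$ are non-negative.
\item[(C2)] For each $i$, either $d_i\ge2$ or $|J_i|\ge2$.
\end{enumerate}
Indeed, \cite[Remark 3]{lyx} reads Assumption \ref{v} as giving
$\max_i v_{i,j}-\min_i v_{i,j}=\max_i v_{i,j}$, which is (C1). The proof of
\cite[Lemma 6.1]{lyx} needs the shell to be connected, that is, $d_i\ge2$, which
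is stronger than (C2). We state both conditions because the classification
statement is false if either one is omitted; see Section \ref{examples}.

\begin{theorem}[Long, Yin and Xin \cite{lyx}]\label{main}
Let the data assumptions (1)--(3) and Assumptions \ref{v}--\ref{g} hold. Let
$\W^t$ follow \eqref{cgd}, with all $\w_{j,i}^0\neq\bm0$ and with $|\W^t|\le R$
for all $t$.
\begin{enumerate}
\item[(a)] If $v_{i,j}>0$, then $|\tilde\nabla_{\w_j}l_i(\W^t)|\to0$ as
$t\to\infty$.
\item[(b)] Let (C1) and (C2) hold, and let $\W^\infty$ be an accumulation point
of $\{\W^t\}$ whose non-zero components $\w_{j,i}^\infty$ have distinct
directions. Then $l(\W^\infty)=0$ and
\[
\mathop{\mathbb P}_{\{\x,y\}\sim\mathcal D}
\bigl(\hat y(\W^\infty,\x)\neq y\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

Call neuron $j$ \emph{active} at $\x$ if $h_j>0$. The proof treats one class $i$
at a time.

\medskip
\textbf{Step 1: Expand the squared norm.} This gives (a), together with a
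convergent series at almost every input (Section \ref{dynamics}).

\textbf{Step 2: Isolate one neuron.} If all neurons of $J_i$ have negative
pre-activation at some input, then on an open set exactly one of them is active,
at the lowest level (Section \ref{landscape}).

\textbf{Step 3: Compare.} By Step 1, the limit has unit margin almost everywhere
that a neuron of $J_i$ is active. This rules out the open set of Step 2
(Section \ref{proof}).

\section{Learning Dynamics}\label{dynamics}
\begin{lemma}\label{sum}
In the setting of Theorem \ref{main}, let $j\in J_i$. Then $|\w_{j,i}^t|$ is
non-decreasing, $\sum_t|\tilde\nabla_{\w_j}l_i(\W^t)|^2\le n^2R^2/\eta^2$, and
\begin{equation}\label{series}
\sum_{t=0}^\infty\one_{\{f_i^t<1\}}\,(h_j^t)_+<\infty
\qquad\text{for $\mathcal D_i$-almost every }\x .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{sum}]
Projecting \eqref{cgd} onto $\V_i$ gives $\w_{j,i}^{t+1}=\w_{j,i}^t+\bm\Delta^t$,
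where, since $v_{\xi,j}=0$,
\[
\bm\Delta^t=-\frac\eta n\tilde\nabla_{\w_j}l_i(\W^t)
=c\,\E_i\bigl[\one_{\{f_i^t<1\}}\,g'(h_j^t)\,\x\bigr],
\qquad c=\frac{\eta v_{i,j}}{n}>0 .
\]
As $g'(h)\,h\ge\delta h_+$ for every real $h$,
\[
|\w_{j,i}^{t+1}|^2-|\w_{j,i}^t|^2
=|\bm\Delta^t|^2+2\ip{\w_{j,i}^t}{\bm\Delta^t}
\ge|\bm\Delta^t|^2+2c\delta\,\E_i\bigl[\one_{\{f_i^t<1\}}(h_j^t)_+\bigr].
\]
Both terms on the right are non-negative, so the norm is non-decreasing. Summing
over $t$ yields
\[
\sum_{t}|\bm\Delta^t|^2
+2c\delta\,\E_i\Bigl[\sum_{t}\one_{\{f_i^t<1\}}(h_j^t)_+\Bigr]\le R^2 ,
\]
which gives the other two claims.
\end{proof}

\section{Landscape Properties}\label{landscape}
\begin{lemma}\label{one}
Assume (C2). Let $\bm u_j\in\V_i$, $j\in J_i$, be non-zero vectors with distinct
directions, and let $\bm z\in\V_i$ satisfy $\ip{\bm u_j}{\bm z}<0$ for all
$j\in J_i$. Then for some $s\in J_i$ the following open subset of $\V_i$ is
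non-empty:
\[
U=\bigl\{\x\in S_i:\ 0<\ip{\bm u_s}{\x}<1,\ \
\ip{\bm u_j}{\x}<0\text{ for all }j\in J_i\setminus\{s\}\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{one}]
It is enough to find $s$ and a non-zero $\x_0\in\V_i$ with
\begin{equation}\label{edge}
\ip{\bm u_s}{\x_0}=0,\qquad \ip{\bm u_j}{\x_0}<0\quad\text{for }j\neq s .
\end{equation}
For then we may scale $\x_0$ into $S_i$, and $\x_0+\varepsilon\bm u_s\in U$ for
small $\varepsilon>0$.

If $J_i=\{s\}$, then $d_i\ge2$ and any non-zero $\x_0\perp\bm u_s$ in $\V_i$ will
do. Otherwise put $\bm a_j=\bm u_j/|\ip{\bm u_j}{\bm z}|$. These vectors are
distinct, and $\ip{\bm a_j}{\bm z}=-1$. Let $\bm a_s$ be a longest one, and set
\[
\x_0=\bm a_s+|\bm a_s|^2\bm z,\qquad\text{so that}\qquad
\ip{\bm a_j}{\x_0}=\ip{\bm a_j}{\bm a_s}-|\bm a_s|^2 .
\]
The last expression is zero for $j=s$. It is negative for $j\ne s$, because
$2\ip{\bm a_j}{\bm a_s}<|\bm a_j|^2+|\bm a_s|^2\le2|\bm a_s|^2$. In particular
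$\x_0\neq\bm0$, and \eqref{edge} holds.
\end{proof}

\section{Proof of Main Results}\label{proof}
\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from the square summability in Lemma \ref{sum}.

For (b), fix $i$ and an infinite set $T$ of times along which
$\W^t\to\W^\infty$. By Lemma \ref{sum},
$|\w_{j,i}^\infty|\ge|\w_{j,i}^0|>0$ for $j\in J_i$. Call $\x\in S_i$
\emph{typical} if the series \eqref{series} converges for all $j\in J_i$, and
$h_j^\infty\notin\mathbb Z$ for all $j\in[k]$ with $\w_{j,i}^\infty\neq\bm0$. The
second requirement excludes countably many hyperplanes of $\V_i$, so
$\mathcal D_i$-almost every input is typical. We claim that
\begin{equation}\label{key}
\x\text{ typical and }h_j^\infty>0\text{ for some }j\in J_i
\quad\Longrightarrow\quad f_i^\infty\ge1 .
\end{equation}

Indeed, $h_j^t$ has a positive limit along $T$, so \eqref{series} forces
$f_i^t\ge1$ for all large $t\in T$. Next, $\sigma$ is locally constant off
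$\mathbb Z$. Hence, for large $t\in T$, every neuron $q$ with
$\w_{q,i}^\infty\ne\bm0$ has $\sigma(h_q^\infty)=\sigma(h_q^t)$, and this includes
all $q\in J_i$. Every other neuron has $\sigma(h_q^\infty)=0\le\sigma(h_q^t)$. By
(C1) we get $o_i^\infty=o_i^t$ and $o_r^\infty\le o_r^t$ for $r\ne i$. Thus
$f_i^\infty\ge f_i^t\ge1$, proving \eqref{key}.

Suppose that the premise of \eqref{key} fails at some typical input $\bm z$. Then
$\ip{\w_{j,i}^\infty}{\bm z}<0$ for all $j\in J_i$, so Lemma \ref{one} applies
with $\bm u_j=\w_{j,i}^\infty$. The set $U$ has positive probability and therefore
contains a typical input. There $h_s^\infty>0$, while (C1) gives
\[
f_i^\infty\le o_i^\infty=v_{i,s}<1 ,
\]
contradicting \eqref{key}. Hence $f_i^\infty\ge1$ at every typical input. This
means that $l_i(\W^\infty)=0$ and that $\hat y(\W^\infty,\x)=i$ almost surely
under $\mathcal D_i$. Since $i$ was arbitrary, (b) follows.
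\end{proof}

\begin{rmk}
The upper bound on the density was never used, and $\tilde\delta$ served only to
make \eqref{cgrad} well defined. Non-zero initial values and distinct directions
were needed only among the components $\w_{j,i}$ with $j\in J_i$.
\end{rmk}

\section{Examples}\label{examples}
This section is not part of the proof. It shows that neither (C1) nor (C2) can be
removed from Theorem \ref{main}(b). In both examples $n=b=2$, $\eta=1$,
$g(h)=h_+$, and the inputs of class $i$ are uniform on $S_i$ with $m=1$ and $M=2$.
All hypotheses hold except the one under discussion.

\subsection{Negative Second-Layer Weights}
Let $d_1=d_2=2$, $k=6$, and
\[
(v_{1,j})_j=(\tfrac12,0,0,0,-2,-2),\qquad (v_{2,j})_j=(0,\tfrac12,-2,-2,0,0).
\]
Assumption \ref{v} holds but (C1) fails. In each margin $f_i$, the six activations
have the coefficients $2,2,\frac12,-\frac12,-2,-2$ in some order. In orthonormal
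coordinates on $\V_i$, give the two neurons with coefficient $2$ the long
components $(5,0)$ and $(0,5)$. Give the other four the short components
$(\alpha,\frac12-\alpha)$, with four different values
$\alpha\in[\frac16,\frac13]$. All directions are distinct, and the short neurons
have $\sigma(h_j)\le1$ on $S_i$.

If a short neuron is active at $\x\in S_i$, then $\mu=\max\{x_1,x_2\}>0$ and
$\min\{x_1,x_2\}>-2\mu$. Hence $1<|\x|\le\sqrt5\,\mu$ and $5\mu>2$, so a long
neuron has activation $3$ and $f_i\ge6-\frac92>1$. If only long neurons are
active, then $f_i\ge2$. So the loss vanishes wherever a neuron is active, and these
weights are a fixed point of \eqref{cgd}. Yet the output is $(0,0)$ on the negative
quadrant of both classes. The error probability is $\frac18$, however this tie is
broken.

\subsection{One Neuron on a Line}
Let $d_1=d_2=1$, $k=2$, $v_{1,1}=v_{2,2}=\frac12$ and $v_{1,2}=v_{2,1}=0$, so that
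(C2) fails. Identify each $\V_i$ with $\mathbb R$, and consider the weights
$w_{i,i}=2-\theta$ and $w_{3-i,i}=\theta$ for $i=1,2$, where
$0<\theta\le\frac12$. No neuron is active at $x<0$. For $1<x<2$ both are active,
and $f_i<1$ exactly when $x\le2/(2-\theta)$. A step of \eqref{cgd} therefore keeps
the form of the weights and lowers $\theta$ by
\[
\frac18\int_1^{2/(2-\theta)}x\,dx=\frac{\theta(4-\theta)}{16(2-\theta)^2}
\in\Bigl[\frac{\theta}{16},\frac{\theta}{8}\Bigr].
\]
The iterates converge to $w_{i,i}^\infty=2$, $w_{3-i,i}^\infty=0$, and the two
non-zero components are orthogonal. The output is $(0,0)$ on the negative half of
both classes, so the error probability is $\frac14$.

\section{Summary}
We derived the convergence theorem of Long, Yin and Xin from two elementary
lemmas. One telescoping sum shows that the coarse gradient of a class dies out on
its own neurons, and that the limit has unit margin almost everywhere that one of
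them is active. One test point shows that these neurons cover almost all inputs of
the class.

\end{document}
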